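# The Leverage of a Small Audience in Information Design for Regulating Traffic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that wants to protect a street from through traffic can usually reach only some of the travelers. On two parallel routes, its signal never removes more traffic from the street than the size of its audience. We ask how much more it can remove in a network. We consider Bayesian routing games with one origin-destination pair and strictly increasing link costs. For every network and every avoidable link, we determine the supremum, over costs, priors and information structures, of the spillover reduction per informed traveler. This *leverage* is an integer given by the minimal cuts through the link. The same cuts, reversed, give the largest possible increase in spillover. On series-parallel networks, the leverage is at most the number of signals, the largest ratio of slopes on a link, and, for affine costs, the number of states. Each bound is sharp. Without a restriction on the network, the leverage is unbounded even with affine costs, two states and one incident-prone link.

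## 1. INTRODUCTION

Traffic information affects travelers who never receive it. They anticipate the congestion that informed travelers will cause, and choose their own routes accordingly. This indirect effect matters to a city that wants to keep traffic off a residential street but can reach few drivers.

Wu and Amin [1] formulate the city's problem as one of Bayesian persuasion [2]. An authority sends a signal about the network state to a fraction $\lambda$ of the demand $D$. It minimizes the *spillover*, which is the expected flow above a threshold on a regulated road. They solve this problem for two parallel routes, two states and affine costs, and show that a partial audience can do as well as a complete one. In their solution, each informed traveler removes less than one traveler's worth of spillover. This suggests a question: *How much traffic can one informed traveler move, and what property of the network determines the answer?*

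Our approach has two steps. First, we bound the response of the uninformed travelers by a conservation identity across a minimal cut (Proposition 1). Second, we construct costs under which self-interested informed travelers make this bound tight in the limit. This gives an exact formula for every network with one origin-destination pair, including networks with cycles (Theorem 1). The construction uses affine costs whose slopes and free-flow times both depend on the state. On $k$ parallel routes, an informed traveler can remove at most one traveler from a route, but can add up to $k-1$. On a one-way grid, the number removed can be proportional to the number of links.

We then identify what a large leverage requires. On series-parallel networks, it requires many signals and a large variation in slopes (Theorem 2). There, with nonlinear costs, binary signals can be arbitrarily far from optimal even when the state is binary (Proposition 2). On general networks, the cost model of [1] already suffices. With two states and one link of uncertain slope, informing one percent of the travelers can nearly empty a street that carried 99 percent of them (Theorem 3).

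The closest earlier work, besides [1], is that of Wu, Amin and Ozdaglar [3]. Their information impact constraint says that a population's size limits how much flows vary *from one signal to another*. It does not bound how far these flows lie from the flow without information. Zhu and Savla [4] compute optimal signals under partial participation, and Griesbach et al. [5] study signals that reach everyone, both with total travel time as the objective. Englert, Franke and Olbrich [6] show that a change in demand, with one origin-destination pair, changes no link flow by more than that amount. Our results show how far the analogous statement fails for information.

Several of our ingredients have precedents. That a small flow can congest many links, by randomizing or by taking a long route, appears in the study of malicious players [7]. The network of Theorem 3 adapts the generalized Braess graphs of [8], and comparing equilibria across a cut follows the tradition of [9, 10]. To our knowledge, three aspects are new: (1) an exact bound on the effect of information on a link flow, for each network; (2) its tightness when the informed travelers minimize their own cost; (3) its sharp dependence on the signals, states and slopes in series-parallel networks.

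Sec. 2 defines the model and Sec. 3 analyzes the uninformed travelers. Sec. 4 proves the formula, and Sec. 5 treats restricted signals and incidents.

## 2. Model

### 2.1 Network

Let $G=(V,E)$ be a directed network with origin $o$, destination $d$ and $h=|E|$ links. Parallel links are allowed. A *route* is a simple path from $o$ to $d$, and every node and link lies on a route. A *flow of value $x$* is the vector of link loads obtained by assigning mass $x$ to routes. The demand is $D>0$.

The state $\omega$ is drawn from a finite set $\Omega$ according to a prior $\theta$. The cost $c_j^\omega$ of link $j$ is a positive, continuous and strictly increasing function of its load. For affine costs, we write $\alpha_j^\omega$ for the slope and $\bar\alpha_j$ for its mean.

### 2.2 Information Structure and Spillover

An information structure $\pi(s|\omega)$ generates a signal $s$ from a finite set. We discard signals of probability zero. The signal is observed by travelers of mass $m=\lambda D$, where $0<\lambda<1$. *Full disclosure* means $s=\omega$.

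The informed travelers choose a flow $y(s)$ of value $m$, and the others choose a flow $u$ of value $D-m$. The total load is $f(s)=u+y(s)$. In a *Bayesian Wardrop equilibrium*, informed travelers use only routes of least expected cost given $s$. Uninformed travelers use only routes of least unconditional expected cost.

These are the optimality conditions for minimizing $\mathbb E\sum_j\int_0^{f_j(s)}c_j^\omega(x)\,dx$, which is strictly convex in $f$. Hence an equilibrium exists and $f$ is unique (see [3, Theorem 1]). Let $f^0$ be the equilibrium load without information.

The authority regulates a link $e$ that is *avoidable*, meaning that some route does not use it. Given a threshold $\tau\ge0$, the spillovers with and without information are
$$L(\pi)=\mathbb E\,(f_e(s)-\tau)_+,\qquad L^0=(f_e^0-\tau)_+ .$$

### 2.3 Leverage Problem

The *leverage* of $(G,e)$ is the supremum of $(L^0-L(\pi))/m$ over all state sets, priors, costs, information structures, $D$, $\lambda$ and $\tau$. The *adverse leverage* is the supremum of $(L(\pi)-L^0)/m$.

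We will express both in terms of cuts. A *subnetwork* $H$ is the union of a nonempty set of routes. A *bond* of $H$ is a node set $X$ such that $X$ and its complement in $H$ are both nonempty and connected, ignoring directions. Let $\mathrm{In}$ and $\mathrm{Out}$ be the sets of links of $H$ that enter and leave $X$. Define
$$\sigma=\mathbf 1[o\in X]-\mathbf 1[d\in X],\qquad w(H,X)=|\mathrm{In}|+\sigma .$$
Taking maxima over all *acyclic* subnetworks and their bonds, set
$$\kappa^-(G,e)=\max_{e\in \mathrm{Out}}w(H,X),\qquad \kappa^+(G,e)=\max_{e\in \mathrm{In}}w(H,X).$$

Both numbers are at least 1. To see this, take a route $P$ through $e$. A route avoiding $e$ contains a detour from a node of $P$ before $e$ to a node of $P$ after $e$, with no interior node on $P$. Let $H$ be $P$ together with this detour. The nodes of $P$ after $e$ form a bond with $w=1$, and so does their complement.

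## 3. Bayesian Wardrop Equilibrium

Uninformed travelers do not respond to the average informed load. They give more weight to the occasions on which a link's cost is steep.

Let $A_j$ be any function of $(\omega,s)$ whose value is a difference quotient of $c_j^\omega$ on $[0,D]$. We call
$$z_j=\frac{\mathbb E[A_j\,y_j(s)]}{\mathbb E[A_j]}\in[0,m] \tag{1}$$
an *effective load* of link $j$. For affine costs, $A_j=\alpha_j^\omega$. The weights differ between links, so $z$ need not be a flow.

**Proposition 1.** *Every equilibrium has the following properties.*

*(i) If $u_e<f_e^0-m$, there are an acyclic subnetwork, a bond with $e\in\mathrm{Out}$, and effective loads $z$ such that*
$$f_e^0-u_e\le \sum_{j\in\mathrm{In}}z_j+\sigma m .$$

*(ii) If $u_e>f_e^0$, there are an acyclic subnetwork $H$ and a bond $X$ with $e\in\mathrm{In}$ such that $u_e-f_e^0\le (w(H,X)-1)\,m$.*

*Proof. Step 1: interpolation.* Keep $y$ fixed. For $t\in[0,1]$, let $u(t)$ be the Wardrop flow of value $D-tm$ for the link costs $x\mapsto\mathbb E\,c_j^\omega(x+ty_j(s))$. Let $C_j(t)>0$ be the resulting cost of link $j$. The flow $u(t)$ is unique, with $u(0)=f^0$ and $u(1)=u$. It is continuous in $t$, because route flows are bounded and limits of equilibria are equilibria.

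Let $\ell_t(v)$ be the distance from $o$ to $v$ under $C(t)$, and let $H_t$ be the union of the shortest routes. Since $\ell_t$ strictly increases along its links, $H_t$ is acyclic. By continuity, every route that is shortest at a parameter near $t$ is also shortest at $t$. By compactness, we can therefore partition $[0,1]$ into finitely many intervals $[t,t']$ such that $u(t)$ and $u(t')$ are supported on a common acyclic subnetwork $H$.

*Step 2: signs.* For one such interval, put $\delta=t'-t$, $\Delta=u(t')-u(t)$ and $\varphi=\ell_{t'}-\ell_t$. Let $A_j$ be the difference quotient of $c_j^\omega$ between the two total loads, or any difference quotient if these loads coincide. Then
$$C_j(t')-C_j(t)=\mathbb E[A_j]\,(\Delta_j+\delta z_j).$$
Along any link the distance increases by at most the link's cost, with equality if the link is used. Now $\Delta_j>0$ implies that $j$ is used at $t'$, and $\Delta_j+\delta z_j<0$ implies that $j$ is used at $t$. Hence
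$$
\begin{aligned}
\Delta_j>0\ &\Rightarrow\ \varphi\text{ strictly increases along }j,\\
\Delta_j+\delta z_j<0\ &\Rightarrow\ \varphi\text{ strictly decreases along }j.
\end{aligned}\tag{2}
$$

*Step 3: the bond.* The number $u_e-f_e^0$ is a weighted average of the ratios $\Delta_e/\delta$ over the intervals. In case (i), choose an interval with $\Delta_e/\delta\le u_e-f_e^0<-m$, so that $\varphi$ decreases along $e$. In case (ii), choose one with $\Delta_e/\delta\ge u_e-f_e^0>0$, so that $\varphi$ increases along $e$. In both cases $e\in H$.

Let $v$ be the end of $e$ at which $\varphi$ is larger. Let $U$ be the component of $v$ in the subgraph of $H$ induced by $\{\varphi\ge\varphi(v)\}$. Let $W$ be the component of $H-U$ that contains the other end of $e$, and let $X$ be the complement of $W$. Every other component of $H-U$ is adjacent to $U$, so $X$ is a bond.

Each crossing link joins $U$ to $W$, so $\varphi$ is strictly larger at its end in $X$. Thus $e\in\mathrm{Out}$ in case (i), and $e\in\mathrm{In}$ in case (ii). Flow conservation across $X$ gives
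$$\sum_{j\in\mathrm{Out}}(-\Delta_j)+\sum_{j\in\mathrm{In}}(\Delta_j+\delta z_j)=\delta\Big(\sum_{j\in\mathrm{In}}z_j+\sigma m\Big).$$
By (2), every term on the left is nonnegative. So the term of $e$ is at most the right side, which proves (i). For (ii), cancel $\delta z_e$ and use $z_j\le m$. ∎

The proof uses only the optimality of the uninformed travelers. It therefore also applies when the authority routes the mass $m$ by command.

## 4. Maximum Leverage of Information Design

To make Proposition 1 tight, we make the links crossing a bond, other than $e$, much steeper than the rest of the network. Uninformed travelers then offset the effective load on each of these links, and $e$ absorbs the imbalance. Let
$$K=2h^{3/2},\qquad \lambda_0=\frac1{2h(K+1)} .$$

**Lemma 1.** *Let $X$ be a bond of an acyclic subnetwork $H$, crossed by $e$, and let $B$ be the set of the other crossing links. Suppose that costs are affine, $\lambda\le\lambda_0$, and:*

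- *$\bar\alpha_j\ge1$ on $B$, and $\bar\alpha_j=\varepsilon^2$ on the other links of $H$, where $0<\varepsilon<1$;*
- *$f_j^0\ge D/h$ on $H$;*
- *the mean intercept of each link outside $H$ exceeds the expected cost of every route in $H$ at all loads up to $D$.*

*Then, under every information structure, $u$ vanishes outside $H$, $u_j\ge D/(2h)$ on $H$, and*
$$|u_j-f_j^0+z_j|\le K\varepsilon m\qquad\text{for all }j\in B .$$

*Proof.* Fix an equilibrium and its effective loads $z$. Consider real vectors $\Delta$ on $H$ that have net outflow $-m$ at $o$ and are conserved at all nodes other than $o$ and $d$. Let $\Delta$ minimize $\sum_{j\in H}\bar\alpha_j(\Delta_j+z_j)^2$ among them.

To bound the minimum, assign $-z_j$ to each $j\in B$. Since $H-B$ is connected, we can restore conservation along one of its spanning trees, with at most $(|B|+1)m\le hm$ in absolute value on each tree link. This vector has objective value at most $\varepsilon^2h(2hm)^2=(K\varepsilon m)^2$.

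The minimizer therefore satisfies $|\Delta_j+z_j|\le K\varepsilon m$ on $B$, and $|\Delta_j|\le(K+1)m\le D/(2h)$ on all of $H$. As $H$ is acyclic, $f^0+\Delta$ is a flow of value $D-m$.

Every link of $H$ is used by $f^0$, so all routes in $H$ have the same expected cost without information. When the uninformed travelers use $f^0+\Delta$ against $y$, the expected cost of link $j$ changes by $\bar\alpha_j(\Delta_j+z_j)$. By optimality of $\Delta$, this vector is orthogonal to every circulation in $H$. So the routes in $H$ still have equal costs, and all other routes cost more. The Wardrop flow against a fixed $y$ is unique, so $u=f^0+\Delta$. ∎

**Theorem 1.** *For every network $G$ and avoidable link $e$, the leverage is $\kappa^-(G,e)$ and the adverse leverage is $\kappa^+(G,e)$. Every equilibrium satisfies*
$$f_e^0-\kappa^-(G,e)\,\lambda D\ \le\ f_e(s)\ \le\ f_e^0+\kappa^+(G,e)\,\lambda D\qquad\text{for all }s. \tag{3}$$
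*For each $D$ and each $\lambda\le\lambda_0$, both suprema are approached by full disclosure, with affine costs whose slopes and intercepts depend on the state.*

*Proof.* We have $u_e\le f_e(s)\le u_e+m$, $z_j\le m$ and $\kappa^\pm\ge1$. So Proposition 1 gives (3). The function $(x-\tau)_+$ is nondecreasing and 1-Lipschitz, so the upper bounds on the two leverages follow.

For the lower bounds, fix an acyclic subnetwork $H$ and a bond $X$ crossed by $e$. Define $B$ as in Lemma 1.

*Routes.* For each crossing link $i$, choose a route $P_i$ of $G$ that contains $i$ if $i\in\mathrm{In}$ and avoids $i$ if $i\in\mathrm{Out}$. This is possible for $e$ by assumption. Suppose that some $i\in B$ lay on every route in $H$. Let $U$ be the set of nodes reachable from $o$ in $H-i$. Then $d\notin U$, and only $i$ leaves $U$. No link enters $U$, since a route through such a link would already have used $i$ and would then lead from $U$ to $d$ without it. Thus $H-i$ is disconnected, which contradicts the connectedness of $H-B$.

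*States and slopes.* Let $\Omega=B\cup\{e,0\}$. State $e$ has probability $1-\varepsilon$, and the other states share the rest equally. For $j\in B$, set
$$\alpha_j^\omega=\varepsilon+(1-\varepsilon)\,\mathbf 1[\omega=j]/\theta(j),$$
so that $\bar\alpha_j=1$. All other slopes are $\varepsilon^2$.

*Intercepts.* Choose $M>h(1+D\max_{j,\omega}\alpha_j^\omega)$. In state $i\ne0$, the intercept is 1 on $P_i$ and $M$ elsewhere. Then $P_i$ is the unique cheapest route in state $i$, whatever the loads.

State 0 serves to adjust the means. Choose one route of $H$ through each link of $H$, and let $f^0$ split $D$ equally among these choices. Then $f_j^0\ge D/h$ on $H$. Number the nodes of $H$ in topological order, let $\nu_j\ge1$ be the increase of this number along $j$, and fix $Q>M+D$.

We choose the intercepts in state 0 so that the mean intercept of $j\in H$ is $Q\nu_j-\bar\alpha_jf_j^0$. Outside $H$, we make the mean intercept larger than $M$ and large enough for Lemma 1. Every mean exceeds $M$, so the intercepts in state 0 are positive. All routes in $H$ have equal expected costs at $f^0$, so $f^0$ is indeed the equilibrium without information.

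*Equilibrium.* Under full disclosure, the informed travelers take $P_i$ in state $i\neq0$. For $j\in B$,
$$z_j=\varepsilon\,\mathbb E[y_j]+(1-\varepsilon)\,y_j(j).$$
This is within $\varepsilon m$ of $m$ if $j\in\mathrm{In}$, and within $\varepsilon m$ of 0 if $j\in\mathrm{Out}$. Conservation across $X$ gives
$$\sum_{j\in\mathrm{Out}}(f_j^0-u_j)+\sum_{j\in\mathrm{In}}(u_j-f_j^0+m)=w(H,X)\,m .$$
By Lemma 1, each term with $j\in B$ has absolute value at most $(K+1)\varepsilon m$. Also, $\mathbb E[y_e]$ is within $\varepsilon m$ of $m\,\mathbf 1[e\in\mathrm{In}]$. Hence, as $\varepsilon\to0$,
$$\mathbb E[f_e]-f_e^0\ \longrightarrow\ \begin{cases}-w(H,X)\,m,& e\in\mathrm{Out},\\ \phantom{-}w(H,X)\,m,& e\in\mathrm{In}.\end{cases}$$
For $\tau=D/(2h)$, the left side equals $L(\pi)-L^0$. Maximizing over $(H,X)$ completes the proof. ∎

We discuss three consequences. Firstly, relief and harm are not symmetric. On $k\ge2$ parallel routes, $\kappa^-=1$ and $\kappa^+=k-1$. The two coincide only for $k=2$, the case studied in [1].

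Secondly, planarity and small degrees do not bound the leverage. Consider the grid $\{0,\dots,n-1\}^2$ for odd $n\ge3$, directed east and north between opposite corners. Let $X$ consist of the first column and the even rows, excluding the last column. This bond has $w=(n-1)(n-2)/2+1$. Some streets of an $11\times11$ grid therefore have leverage at least 46.

Finally, we can identify the acyclic networks in which an audience never removes more than its own size. A *parallel network* consists of one or more internally disjoint paths between two terminals.

**Corollary 1.** *In an acyclic network, every avoidable link has leverage 1 if and only if the network is a series composition of parallel networks.*

*Proof.* Suppose that some route misses a node $v$. By acyclicity, every other node is joined to $o$ or to $d$ in $G-v$, so $G-v$ is connected. Thus $\{v\}$ and its complement are bonds with $\sigma=0$. The links at $v$ are avoidable. Those leaving $v$ have leverage at least its in-degree, and those entering $v$ have leverage at least its out-degree.

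If all leverages are 1, every such node therefore has in-degree and out-degree 1. The remaining nodes lie on all routes, in the same order, and consecutive ones are joined by internally disjoint paths.

Conversely, every subnetwork of such a composition has the same form. A bond cuts either two links of one path, or one link of each path in one parallel component. If $e\in\mathrm{Out}$, both cases give $w=1$. ∎

## 5. Impact of Signals and Incidents on Leverage

The construction in Theorem 1 may use many states, many signals and widely varying slopes. We now examine which of these are necessary.

### 5.1 Series-Parallel Networks

A network is *series-parallel* if it is built from single links by series and parallel compositions. In such a network, a route cannot cross a bond repeatedly.

**Lemma 2.** *Color the nodes of a series-parallel network with two colors. Suppose that each color class is empty or connected when directions are ignored and an edge $od$ is added. Then every route changes color at most twice.*

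*Proof.* We use induction, and a single link is immediate. The hypothesis passes to each part of a composition, because a monochromatic excursion outside that part can be replaced by the edge between its terminals. This settles parallel composition.

In a series composition, a route with three or more changes has exactly two in one part. The terminals of that part then share a color, and the other color occurs in its interior. By connectedness, that color occurs nowhere else. So the route has no change in the other part, a contradiction. ∎

**Theorem 2.** *Let $G$ be series-parallel, and let $\Lambda$ be any one of the following:*

*(a) the number of signals;*

*(b) the number of states, if costs are affine;*

*(c) a number $\rho\ge1$ such that, on each link, all difference quotients of the cost on $[0,D]$, in all states, are within a factor $\rho$ of each other.*

*Then $f_e(s)\ge f_e^0-\Lambda\lambda D$ for all $s$, and hence $L^0-L(\pi)\le\Lambda\lambda D$. Over series-parallel networks, the constant is best possible for every integer $\Lambda\ge2$ in (a) and (b), and for every $\rho\ge1$ in (c).*

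*Proof.* By (1), every vector of effective loads is bounded, link by link, by a flow of value $\Lambda m$. In the three cases this flow is
$$\sum_s y(s),\qquad \sum_\omega\mathbb E[y\mid\omega],\qquad \rho\,\mathbb E[y].$$

We may assume $u_e<f_e^0-m$ and take the bond from Proposition 1(i). Color its two sides differently. Extend the coloring to $G$ by repeatedly giving an uncolored node the color of a colored neighbor. Both classes stay connected.

By Lemma 2, every route of $G$ contains at most one link of $\mathrm{In}$. If $\sigma=1$, a route changes color an odd number of times, hence once, and contains no link of $\mathrm{In}$. In all cases $\sum_{\mathrm{In}}z_j+\sigma m\le\Lambda m$, which proves the bound.

For sharpness, take two links $e,e'$ from $o$ to a node $v$, $k\ge2$ *ramps* from $v$ to $d$, and a *bypass* from $o$ to $d$. Let $H=G-e'$, $X=\{o,d\}$ and $\lambda\le\lambda_0$. The states are $1,\dots,k$, with probabilities $\theta_i>0$. Ramp $j$ has slope $\rho$ in state $j$ and slope 1 otherwise. All other slopes are $\varepsilon^2$.

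Let $f^0$ split $D$ equally among the routes of $H$. Choose positive intercepts that equalize their expected costs at $f^0$. Then, in state $i$, add

- $M$ to the cost of $e$;
- $kM/\theta_i$ to the cost of each ramp other than $i$;
- $M+(k-1)M/\theta_i$ to the cost of the bypass.

Every route in $H$ gains $M+k(k-1)M$ in expected cost. Give $e'$ intercept 1 in the states $i\ne1$, and in state 1 an intercept large enough for Lemma 1. Then $f^0$ is the equilibrium without information.

For large $M$, fully informed travelers take ramp $i$ in state $i$, and they avoid $e$ unless $i=1$. The quantity $f_e^0-u_e$ is the sum of $f_j^0-u_j$ over the ramps. With $\tau=D/(2h)$, Lemma 1 gives
$$\frac{L^0-L(\pi)}{m}\ \ge\ \sum_{j=1}^k\frac{\rho\theta_j}{1+(\rho-1)\theta_j}-\theta_1-kK\varepsilon .$$
Let $\varepsilon\to0$. For the uniform prior, the right side then tends to $\rho$ as $k\to\infty$. For fixed $k$, it tends to $k$ if we let $\rho\to\infty$ and then $\theta_1\to0$. ∎

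When everyone is informed and there are two states, two signals suffice by the concavification argument of [2]. With a partial audience, binary signals can achieve an arbitrarily small share of the possible reduction. The same example shows that part (b) fails without affine costs.

**Proposition 2.** *For every even $k\ge4$, there is a series-parallel instance with two states, convex polynomial costs and $L^0=k-2$ with the following property. An information structure with $k$ signals achieves zero spillover, whereas every structure with $N$ signals has spillover at least $k-2-2N$.*

*Proof.* Let $D=k$ and $m=\tau=2$, and let $\omega$ be uniform on $\{0,1\}$. For $j=1,\dots,k$, put
$$p_j=\frac{2j-1}{2k},\qquad \psi_j(t)=(t-p_j)^2-(t-\tfrac12)^2 .$$
The function $\psi_j$ is affine and at least $-1/4$ on $[0,1]$, and $p_j\ne1/2$. Choose an integer $n$ with $2^n\ge2k^2$, and a large $M$. The links are as follows.

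| Link | Cost at load $x$ |
|---|---|
| street $e=(o,v)$ | $1+x$ |
| gate $(v,v_j)$ | $M+1+x$ |
| shortcut $(v,v_j)$ | $M+1+x+M\psi_j(\omega)$ |
| ramp $(v_j,d)$ | $1+x^n$ |
| bypass $(o,d)$ | $M+k+5+x$ |

Without information, one unit passes through each gate, at route cost $M+k+5$. The bypass is no cheaper, and neither are the shortcuts, because $\psi_j(1/2)>0$ and $M$ is large. So $f_e^0=k$.

Now set $\pi(j|1)=2p_j/k$ and $\pi(j|0)=2(1-p_j)/k$. Signal $j$ has probability $1/k$ and gives state 1 posterior probability $p_j$. Let its recipients take $e$, shortcut $j$ and ramp $j$, and let the uninformed take the bypass.

The informed choice is optimal for large $M$, since $\psi_j(p_j)<0$ and $\psi_j(p_j)<\psi_i(p_j)$ for $i\ne j$. The bypass costs $M+2k+3$, while every other route has expected cost at least $M+5+2^n/k\ge M+2k+5$. So this is an equilibrium, with $f_e=2$ and zero spillover. The bound for $N$ signals follows from Theorem 2(a). ∎

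In this example every informed traveler drives along the regulated street. The signal works by deterrence: the uninformed cannot predict which ramp will be overloaded, so they stay away.

### 5.2 One Incident-Prone Link

We return to the cost model of [1]. Costs are affine, and there are two states, $\mathbf a$ (accident) and $\mathbf n$ (nominal). An accident raises the slope of one link and changes nothing else. By Theorem 2(b), the reduction in spillover is then at most $2\lambda D$ on every series-parallel network. No such constant exists for general networks.

**Theorem 3.** *Fix an accident probability $p\in(0,1)$, an integer $k\ge1$ and $\eta>0$. Let $\lambda=1/(1+(1-p)k)$. There is an instance of this cost model, on an acyclic network with $2k+5$ nodes, in which*
$$f_e^0\ge(1-\lambda-\eta)D,$$
*while full disclosure to the fraction $\lambda$ gives $f_e(\mathbf a)=0$ and $f_e(\mathbf n)\le\eta D$.*

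*Proof.* Put $q=1-p$, $m=1/q$ and $D=k+m$, so that $k=(1-\lambda)D$. Constants in $O(\cdot)$ depend only on $k$ and $p$, and $\varepsilon$ is small. In topological order, the nodes are
$$o,\ v_1,\ v_2,\ v_3,\ 1,\ 1',\ \dots,\ k,\ k',\ d .$$

| Type | Links | Slope $\alpha_j$ |
|---|---|---|
| incident-prone | $g=(o,v_1)$ | $1$ in $\mathbf n$, $\varepsilon^{-2}$ in $\mathbf a$ |
| bottleneck | $(i,i')$ for all $i$ | $1$ |
| connector | $(v_1,1)$; $(i',i+1)$ for $i<k$; $(k',d)$ | $\varepsilon^2$ |
| narrow | $(v_1,v_2)$; $(i',d)$ for all $i$ | $\varepsilon^{-2}$ |
| wide | $e=(v_2,v_3)$; $(v_3,i)$ and $(v_2,i')$ for all $i$; bypass $(o,d)$ | $\varepsilon^2$ |

There are two links from $k'$ to $d$. The connectors and bottlenecks form a path $Z$, which is the only path from $v_1$ to $d$ without a narrow link. Let $\gamma_j=\varepsilon$ on connectors and $\gamma_j=0$ elsewhere. We specify the flows first, and then choose intercepts that make them an equilibrium.

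*Flows.* The flow $u$ sends one unit along each route $o,v_1,v_2,i',d$, ending with the narrow link. The flow $y(\mathbf a)$ takes the bypass. The flow $y(\mathbf n)$ takes $g$, and then follows the Wardrop flow of value $m$ from $v_1$ to $d$ for the costs $\gamma_j+p\alpha_jx$.

In this auxiliary problem, every used path costs at most as much as $Z$, which is $O(1)$. So $y_j(\mathbf n)=O(\varepsilon^2)$ on narrow links, and all but $O(\varepsilon^2)$ of the informed mass follows $Z$. In particular, $f_e(\mathbf n)=O(\varepsilon^2)$ and $f_e(\mathbf a)=0$.

*Costs.* For $j\ne g$, let $F_j=u_j+q\,y_j(\mathbf n)+p\,y_j(\mathbf a)$ and
$$c_j(x)=\gamma_j+\alpha_j(x-F_j).$$
The mean slope of $g$ is $\bar\alpha_g=q+p\varepsilon^{-2}$. Let $F_g=k+1/\bar\alpha_g$, and give $g$ the intercept $-\bar\alpha_gF_g$ in both states.

Some of these intercepts are negative. Adding to each link a large multiple of the increase in topological rank along it makes them all positive. This adds the same constant to every route, so we ignore it below.

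*Equilibrium with information.* The expected cost of every link $j$ is $\gamma_j$. For $g$, this follows from $qm=1$. The uninformed routes have expected cost zero, so they are optimal.

A link $j$ downstream of $v_1$ costs $\gamma_j+p\alpha_jy_j(\mathbf n)$ in state $\mathbf n$, and $\gamma_j-q\alpha_jy_j(\mathbf n)$ in state $\mathbf a$. These costs, and the cost of the bypass, are $O(1)$. Link $g$ costs $-pk\varepsilon^{-2}+O(1)$ in state $\mathbf n$, and $qk\varepsilon^{-2}+O(1)$ in state $\mathbf a$. So informed travelers strictly prefer the bypass in state $\mathbf a$ and $g$ in state $\mathbf n$. After $g$, their paths are optimal by the definition of $y(\mathbf n)$.

*Equilibrium without information.* The flow $f^0$ minimizes
$$\Psi(f)=\sum_j\Big[\gamma_jf_j+\tfrac12\bar\alpha_j(f_j-F_j)^2\Big].$$
Consider the flow that sends $m$ along the bypass and one unit along each route $o,v_1,v_2,v_3,i,i',d$, ending with the narrow link. It vanishes on connectors. It differs from $F$ by $O(\varepsilon^2)$ on bottlenecks and narrow links, by $1/\bar\alpha_g$ on $g$, and by $O(1)$ elsewhere. Therefore $\Psi(f^0)=O(\varepsilon^2)$.

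All terms of $\Psi$ are nonnegative. So $f^0_j=O(\varepsilon)$ on connectors, and $f^0_j=1+O(\varepsilon)$ on bottlenecks. Conservation at the node set $\{v_3,1,\dots,k\}$ gives $f_e^0=k+O(\varepsilon)$. Taking $\varepsilon$ small completes the proof. ∎

With $\tau=\eta D$ and $\eta\to0$, the reduction per informed traveler approaches $(1-p)k$. For binary signals, this linear growth in the number of nodes is the largest possible. Indeed, $z\le y(\mathbf a)+y(\mathbf n)$, and a route enters a bond at most $|V|/2$ times. Proposition 1 therefore bounds the reduction by $(|V|+1)\lambda D$.

**Example 1.** Take $p=0.3$, as in the numerical example of [1], and $k=142$. Then $\lambda<0.01$. For small $\eta$, the regulated street carries more than 99% of the demand when nobody is informed. Disclosing the state to fewer than 1% of the travelers brings its load below 1% of the demand in both states. On the two-route network, the same audience could lower the load by at most 1% of the demand.

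## 6. Concluding Remarks

We have determined how much spillover an informed traveler can remove or create in any network with one origin-destination pair. An authority that wants to lower the spillover on $e$ by an amount $R$ must reach at least $R/\kappa^-(G,e)$ travelers. No better constant can be deduced from the network alone. The upper bounds also apply to travelers who are routed by command, so persuasion and command have the same maximum leverage.

Our extremal instances use widely separated cost parameters, and they do not predict the leverage in a calibrated road network. We have not determined the exact constant for a fixed network when only slopes are uncertain. That case, and networks with several origin-destination pairs, are left open.

## References

[1] M. Wu and S. Amin, "Information design for regulating traffic flows under uncertain network state," arXiv:1908.07105, 2019.

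[2] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[3] M. Wu, S. Amin, and A. E. Ozdaglar, "Value of information in Bayesian routing games," *Operations Research*, vol. 69, 2021; arXiv:1808.10590.

[4] Y. Zhu and K. Savla, "Information design in non-atomic routing games with partial participation: Computation and properties," arXiv:2005.03000, 2020.

[5] S. M. Griesbach, M. Hoefer, M. Klimm, and T. Koglin, "Public signals in network congestion games," arXiv:2205.09823, 2022.

[6] M. Englert, T. Franke, and L. Olbrich, "Sensitivity of Wardrop equilibria," *Theory of Computing Systems*, vol. 47, 2010.

[7] M. Babaioff, R. Kleinberg, and C. H. Papadimitriou, "Congestion games with malicious players," *Games and Economic Behavior*, vol. 67, 2009.

[8] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *Journal of Computer and System Sciences*, vol. 72, 2006.

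[9] G. J. Minty, "Monotone networks," *Proceedings of the Royal Society of London A*, vol. 257, 1960.

[10] H. Lin, T. Roughgarden, É. Tardos, and A. Walkover, "Stronger bounds on Braess's paradox and the maximum latency of selfish routing," *SIAM Journal on Discrete Mathematics*, vol. 25, 2011.
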